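# Lipschitz-regularized gradient flows for singular targets: existence, convergence and learnable distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lipschitz-regularized gradient flows were designed to transport a source distribution toward a target $Q$ that need not have a density. We determine which targets they learn when the discriminator is exact. For sources and targets with finite first moments, and for a class of $f$-divergences containing KL and the $\alpha$-divergences with $\alpha>1$, we construct global solutions and prove that every solution converges. The limits are described by a *gap distance*, the least amount of flux singular to $Q$ needed to join two points. All solutions converge to $Q$ if and only if this distance vanishes on the support of $Q$. For KL and compactly supported data, we obtain two-sided, dimension-free bounds on the worst-case half-life of the divergence, and show that uniform exponential decay is equivalent to a Poincaré inequality. As an application, a square Sierpinski carpet of positive area is always learned, while one of zero area, such as the standard carpet, is learned from no source with a density.

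## 1. Introduction and main results

We characterize the distributions that are learned by the gradient flows of Gu, Birmpa, Pantazis, Rey-Bellet and Katsoulakis [1]. These flows underlie generative particle algorithms (GPA), and they are intended for targets that live on manifolds, fractals or finite samples. We first recall the flow, then state the main findings and discuss earlier work.

**Lipschitz-regularized divergences.** Throughout, the target $Q$ belongs to the space $\mathcal P_1$ of probability measures on $\mathbb R^d$ with finite first moment, and $S=\operatorname{supp}Q$. The function $f:[0,\infty)\to\mathbb R$ is continuous, strictly convex, superlinear and $C^1$ on $(0,\infty)$, with $f(1)=0$. Let $\Gamma_L$ be the set of $L$-Lipschitz functions. The divergence $D(P)=D_f^{\Gamma_L}(P\|Q)$ of [2, 3] is

$$
D(P)=\inf_\gamma\{L\,W_1(P,\gamma)+D_f(\gamma\|Q)\}=\sup_{u\in\Gamma_L}\Big\{\int u\,dP-\int f^*(u)\,dQ\Big\}. \tag{1}
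$$

It is $L$-Lipschitz for $W_1$. We write $\gamma[P]$ for the minimizer and call a maximizer a *discriminator*.

**The gradient flow and its open questions.** The evolution proposed in [1] is

$$
\partial_tP_t=\operatorname{div}(P_t\nabla\phi_t),\qquad \phi_t\text{ a discriminator for }P_t. \tag{2}
$$

A dissipation identity is derived there for smooth solutions. Well-posedness and convergence to $Q$ are left open, and the authors ask for functional inequalities that apply to targets without densities [1, Section 2]. Even the meaning of (2) is unclear for such targets. Mass accumulates on $S$, which is precisely where $\phi_t$ tends to be non-differentiable.

**The gap distance of a target.** For a finite vector-valued measure $\tau$, let $\tau^s$ be its singular part with respect to $Q$. We define

$$
\rho_Q(x,y)=\inf\big\{|\tau^s|(\mathbb R^d):\ \operatorname{div}\tau=\delta_x-\delta_y\big\}. \tag{3}
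$$

This is the cost of sending a unit of mass from $x$ to $y$ when flux carried by the target is free. It is a pseudodistance, and $\rho_Q(x,y)\le|x-y|$.

**Main contributions.**

1. *Existence for singular data.* For every source $P_0\in\mathcal P_1$ we construct a global solution of (2), in the sense of Definition 1. Every solution satisfies an exact dissipation identity (Section 2).

2. *Characterization of learnable targets.* Every solution converges weakly (Section 3). For KL, the limit is a reweighting of $Q$ that satisfies
$$
\Big|\log\frac{dP_\infty}{dQ}(x)-\log\frac{dP_\infty}{dQ}(y)\Big|\le L\rho_Q(x,y),
$$
and each such reweighting in $\mathcal P_1$ is a limit. For every $f$ and $L$, all solutions converge to $Q$ if and only if $\rho_Q=0$ on $S\times S$.

3. *Purely unrectifiable targets.* Every solution converges to $\gamma[P_0]$ if and only if $Q$ is concentrated on a purely unrectifiable set. For these targets the entire flow accomplishes a single proximal step.

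4. *Functional inequalities.* For KL and compactly supported data, we bound the divergence by the Lipschitz-regularized Fisher information for every learnable target. The same bound controls the worst-case half-life from both sides. Uniform exponential decay is equivalent to a Poincaré inequality (Section 4).

5. *Manifolds and fractals.* Measures with positive density on a connected finite union of compact manifolds are learned. So are some targets whose Fokker–Planck equation is not ergodic. The standard Sierpinski carpet is not, although it is connected (Section 5).

These results concern continuous time and exact discriminators. We do not analyze neural networks or the particle discretization. Solutions can be non-unique (Remark 2), so the convergence results are proved for all of them.

**Related work.** The first variation of $D$ was extended to arbitrary targets in [4]. The composition of $W_1$ and $W_2$ proximal maps, which is our time step, was studied in [5]. We know of no published existence or convergence theorem for (2) with a general singular target. For $f$-divergences regularized by smooth kernels the velocity is regular and the flow is well posed [6, 7], and near-global convergence under a Poincaré inequality is proved in [8]. That regularity is unavailable here. The unregularized entropy flow exists on very general spaces [9], but it starts from finite entropy and has a different set of equilibria.

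Our geometric tool is the decomposability bundle of Alberti and Marchese [10, 11]. Its closability property appears in [12], and a tangent bundle attached to the Monge–Kantorovich norm is studied in [13]. Measuring connectivity by the gaps in curve fragments is an established idea in metric analysis [14]. We also use De Giorgi's variational interpolation [15], Opial's argument for uniqueness of limit points [16], and a Lipschitz version of the weak Poincaré inequalities of [17].

## 2. Lipschitz-regularized gradient flows for singular measures

In this section we give a meaning to (2), prove a chain rule and construct solutions. Put $f'(0)=f'(0^+)\in[-\infty,\infty)$ and $b=(f^*)'$. The function $b$ is continuous, vanishes up to $f'(0)$, and inverts $f'$ above that value.

The decomposability bundle of $Q$ is a field of subspaces $V(x)\subset\mathbb R^d$. Every Lipschitz function $u$ is differentiable along $V(x)$ at $Q$-a.e. $x$. We denote this tangential gradient by $\nabla_Qu(x)\in V(x)$, and the orthogonal projection onto $V(x)$ by $\Pi_x$. The facts we use are stated in SM1.

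An *optimal triple* $(\phi,\gamma,\pi)$ for a probability measure $P$ consists of a function $\phi\in\Gamma_L$ with $\phi\ge f'(0)$, a probability measure $\gamma$, and a coupling $\pi$ of $P$ and $\gamma$, such that

$$
\gamma=b(\phi)Q,\qquad \phi(x)-\phi(y)=L|x-y|\quad\pi\text{-a.e.}
$$

To a triple we attach

$$
\mathbf g(x,y)=\begin{cases}L\dfrac{x-y}{|x-y|},&x\ne y,\\[2mm] \nabla_Q\phi(y),&x=y,\end{cases}\qquad G=\int|\mathbf g|^2d\pi .
$$

The *Lipschitz-regularized Fisher information* $I(P)$ is the infimum of $G$ over the triples of $P$. The next lemma is proved in SM2.

**Lemma 1.**

(a) *Every $P\in\mathcal P_1$ has an optimal triple, and every such triple satisfies*
$$
D(P)=\int\phi\,dP-\int f^*(\phi)\,dQ=L\int|x-y|\,d\pi+D_f(\gamma\|Q). \tag{4}
$$

(b) *The measure $\gamma$ and the restriction $\phi|_S$ are determined by $P$.*

(c) *For every triple, $G\ge L^2\pi(x\ne y)$ and $G\ge\int|\nabla_Q\phi|^2d\gamma$.*

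(d) *Let $P_n\in\mathcal P_1$ converge weakly to $P$, with $D(P_n)$ bounded. Any sequence of triples for $P_n$ has a subsequence along which $\phi_n\to\phi$ locally uniformly, $\gamma_n\to\gamma$ in total variation and $\pi_n\to\pi$ weakly. The limit is a triple for $P$, and $G\le\liminf G_n$ along this subsequence.*

In particular, the infimum defining $I$ is attained, and $I$ is lower semicontinuous for $W_1$.

**Definition 1.** A *gradient flow* is a weakly continuous curve $(P_t)_{t\ge0}$, with $P_0\in\mathcal P_1$, that solves $\partial_tP_t+\operatorname{div}(P_tv_t)=0$ in distributions for a Borel field $v$ with the following property. For a.e. $t$, some optimal triple of $P_t$ satisfies
$$
v_t(x)=-\mathbf g(x,y)\quad\text{for }\pi\text{-a.e. }(x,y).
$$

Thus a particle away from its destination $y$ heads toward it at speed $L$. A particle at its destination slides along the target with velocity $-\nabla_Q\phi_t$.

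**Theorem 1 (Chain rule).** *Let $(P_t)_{0\le t\le T}$ be a weakly continuous solution of the continuity equation with bounded Borel velocity $v$ and $P_0\in\mathcal P_1$. Then $t\mapsto D(P_t)$ is Lipschitz. For a.e. $t$, every optimal triple of $P_t$ satisfies*
$$
\frac{d}{dt}D(P_t)=\int\mathbf g(x,y)\cdot v_t(x)\,d\pi. \tag{5}
$$

*Proof.* By the superposition principle [15, Theorem 8.2.1], there is a random Lipschitz path $X$ with $X_t\sim P_t$ and $\dot X_t=v_t(X_t)$ for a.e. $t$. Hence $P_t$ is Lipschitz in $W_1$, and so is $D(P_t)$.

By the Lebesgue decomposition, there is a Borel set $A\subset(0,T)\times\mathbb R^d$ of full $dt\otimes Q$ measure such that
$$
1_A\,dt\,P_t(dx)=p_t(x)\,dt\,Q(dx)
$$
for some density $p$. Put $a_t=1_A(t,X_t)$.

*Step 1: the velocity is tangent on $A$.* For bounded Borel $\chi$, let $\tau_\chi=\int\chi(t,\cdot)v_tP_t\,dt$. If $\chi$ is smooth and compactly supported, the continuity equation gives
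$$
\operatorname{div}\tau_\chi=\int(\partial_t\chi+v_t\cdot\nabla\chi)P_t\,dt,
$$
which is a finite measure. By approximation in $L^1(dt\,P_t)$, every $\tau_\chi$ is flat in the sense of SM1.

Take $\chi=1_A1_J(t)$, where $J$ is an interval with rational endpoints. Lemma 5(b) gives $\int_J(v_t-\Pi v_t)p_t\,dt=0$ $Q$-a.e. Therefore $v_t(x)\in V(x)$ for $p_t\,dt\,dQ$-a.e. $(t,x)$. It follows that for each fixed $u\in\Gamma_L$, almost surely and for a.e. $t$,
$$
\frac d{dt}u(X_t)=\nabla_Qu(X_t)\cdot\dot X_t\ \text{ if }a_t=1,\qquad\Big|\frac d{dt}u(X_t)\Big|\le L|\dot X_t|\ \text{ in all cases}. \tag{6}
$$

*Step 2: good times.* Let $\phi_s$ come from any triple of $P_s$, and put $g_s=\nabla_Q\phi_s$. By Lemmas 1(b,d) and 5(a), $g_s$ does not depend on the triple and is weakly continuous in $L^2(Q)$. It is therefore strongly measurable. Almost every $t$ has all the following properties:

- $D(P_\cdot)$ is differentiable at $t$, and the section $A_t$ has full $Q$-measure;
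- $t$ is a Lebesgue point of $s\mapsto g_s$ and $s\mapsto p_s$ in $L^1(Q)$;
- $t$ is a Lebesgue point of $s\mapsto v_s(X_s)$ and $s\mapsto a_s$ in $L^1$ of the probability space.

Fix such a $t$. There are sequences $h\downarrow0$ and $h\uparrow0$ along which $g_{t+h}\to g_t$ in $L^1(Q)$. Below, $h$ runs along either of them.

*Step 3: expansion.* Fix a triple $(\phi,\gamma,\pi)$ of $P_t$, and enlarge the probability space so that $(X_t,Y)\sim\pi$. Put $u=\phi_{t+h}$. By (4) and Young's inequality,
$$
D(P_{t+h})\le E[u(X_{t+h})-u(Y)]+D_f(\gamma\|Q).
$$
Subtracting (4) at time $t$ gives
$$
\begin{aligned}
D(P_{t+h})-D(P_t)\le{}&L\,E\big[(|X_{t+h}-Y|-|X_t-Y|)1_{X_t\ne Y}\big]\\
&+E\big[(u(X_{t+h})-u(X_t))1_{X_t=Y}\big].
\end{aligned}\tag{7}
$$
Since $(X_{t+h}-X_t)/h\to v_t(X_t)$ in $L^1$, dominated convergence shows that the first term is $h\int_{x\ne y}\mathbf g\cdot v_t\,d\pi+o(h)$.

On $\{X_t=Y\}$ we have $a_t=1$ almost surely, because $\gamma\ll Q$. By (6) and the Lebesgue point property of $a$, the second term is
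$$
\int_t^{t+h}E\big[1_{X_t=Y}\,a_s\,g_{t+h}(X_s)\cdot v_s(X_s)\big]ds+o(h).
$$
Divide by $h$ and replace $g_{t+h}$ by a bounded continuous field $\xi$. The error is at most
$$
\|v\|_\infty\frac1h\int_t^{t+h}\!\!\int|g_{t+h}-\xi|\,p_s\,dQ\,ds\longrightarrow\|v\|_\infty\int|g_t-\xi|\,p_t\,dQ .
$$
The modified term converges to $E[1_{X_t=Y}\,\xi(X_t)\cdot v_t(X_t)]$. Now let $\xi\to g_t$ in $L^1(p_tQ+\gamma)$. We find that the right side of (7) equals $h\int\mathbf g\cdot v_t\,d\pi+o(h)$. Since both signs of $h$ are allowed, (5) follows. ∎

**Remark 1 (Consistency with [1]).** Suppose that (2) holds in distributions, with discriminators that are differentiable $P_t$-a.e. Equality in (1) shows that $\max(\phi_t,f'(0))$ belongs to an optimal triple, and this function equals $\phi_t$ near $P_t$-a.e. point. Off the diagonal, $\nabla\phi_t(x)=\mathbf g(x,y)$ because the Lipschitz bound is attained between $x$ and $y$. On the diagonal, Step 1 gives $\nabla\phi_t\in V$, so $\nabla\phi_t=\nabla_Q\phi_t$. Definition 1 therefore includes all such solutions. Similarly, $I(P)=\int|\nabla\phi|^2dP$ whenever $P$ has a density.

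**Theorem 2 (Existence and dissipation).** *A gradient flow exists for every $P_0\in\mathcal P_1$. Every gradient flow satisfies*
$$
\frac d{dt}D(P_t)=-\int|v_t|^2dP_t=-I(P_t)\quad\text{for a.e. }t. \tag{8}
$$

The proof uses the following time step, which is constructed in SM2.

**Lemma 2.** *Let $P\in\mathcal P_1$ and $\Delta t>0$. There are random variables $Z\sim P$ and $X\sim P'$ with $|X-Z|\le L\Delta t$, and a measure $\tilde P$ with $W_1(\tilde P,P)\le L\Delta t$, such that*
$$
D(P')+\frac{E|X-Z|^2}{2\Delta t}+\frac{\Delta t}2I(\tilde P)\le D(P).
$$

*Proof of Theorem 2.* Iterate Lemma 2, glue the couplings into a Markov chain, and interpolate linearly. The paths are $L$-Lipschitz and have initial law $P_0$. Hence their laws converge, along some sequence $\Delta t\to0$, to the law of an $L$-Lipschitz path $X$.

Let $P_t$ be the law of $X_t$. First moments are uniformly integrable on bounded time intervals. The discrete marginals and the corresponding measures $\tilde P$ therefore converge to $P_t$ in $W_1$. Sum the inequalities of Lemma 2. Lower semicontinuity of the action and of $I$, together with Fatou's lemma, gives
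$$
D(P_T)+\frac12\int_0^T\big(E|\dot X_t|^2+I(P_t)\big)dt\le D(P_0)\qquad\text{for all }T. \tag{9}
$$

The field $v_t(x)=E[\dot X_t\mid X_t=x]$ solves the continuity equation, and $\int|v_t|^2dP_t\le E|\dot X_t|^2$. Apply Theorem 1 to a triple attaining $I(P_t)$:
$$
\frac d{dt}D(P_t)+\frac12\int|v_t|^2dP_t+\frac12I(P_t)=\frac12\int|v_t(x)+\mathbf g(x,y)|^2d\pi .
$$
By (9), the left side has nonpositive integral over $[0,T]$. Both sides thus vanish for a.e. $t$, and $P_t$ is a gradient flow.

For an arbitrary gradient flow, apply (5) to the triple in Definition 1. This gives $-\frac d{dt}D(P_t)=\int|v_t|^2dP_t\ge I(P_t)$. Applying (5) to a minimizing triple and using Cauchy–Schwarz gives the reverse inequality. ∎

**Remark 2 (Non-uniqueness and confinement).** In the plane, take $P_0=\frac12(\delta_{e_1}+\delta_{-e_1})$ and $Q=\frac12(\delta_{e_2}+\delta_{-e_2})$. Either matching of the atoms gives a gradient flow, with discriminator $f'(1)+L\operatorname{dist}(\cdot,S)$. Uniqueness therefore fails in general. We do not settle it for smooth data.

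If $K\supset S$ is closed and convex, the velocity outside $K$ points toward a point of $K$. Hence $\operatorname{dist}(X_t,K)$ is nonincreasing along almost every path of any gradient flow.

## 3. Convergence to equilibrium and the gap distance

We call a probability measure an *equilibrium* if it has the form $b(\zeta)Q$, where $\zeta\ge f'(0)$ and
$$
|\zeta(x)-\zeta(y)|\le L\rho_Q(x,y)\quad\text{for all }x,y\in\mathbb R^d. \tag{10}
$$

**Theorem 3 (Characterization of learnable targets).** *Let $Q\in\mathcal P_1$.*

(a) *Every gradient flow converges weakly to an equilibrium $P_\infty$ as $t\to\infty$. If $S$ is compact, it converges in $W_1$.*

(b) *Every equilibrium in $\mathcal P_1$ is a stationary gradient flow.*

(c) *If $\rho_Q=0$ on $S\times S$, every gradient flow converges to $Q$. Otherwise there is a nonempty $W_1$-open set of sources from which no gradient flow converges to $Q$.*

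The proof rests on two lemmas. The first is geometric and is proved in SM3.

**Lemma 3.** *A function $\zeta$ satisfies (10) if and only if $\zeta\in\Gamma_L$ and $\nabla_Q\zeta=0$ $Q$-a.e.*

The second provides a Lyapunov functional for each equilibrium. It exploits the fact that particles in flight move at the maximal speed.

**Lemma 4.** *Let $P_t$ be a gradient flow and $u\in\Gamma_L$. For a.e. $t$,*
$$
\frac d{dt}\Big(D(P_t)-\int u\,dP_t\Big)\le\frac14\int|\nabla_Qu|^2\,d\gamma[P_t]. \tag{11}
$$

*Proof.* Use the path $X$ from Theorem 1. Let $(X_t,Y)\sim\pi$ for the triple in Definition 1. By (8), the left side of (11) is the expectation of
$$
-|\dot X_t|^2-\tfrac d{dt}u(X_t).
$$
On $\{X_t\ne Y\}$ the speed is $L$, so this is nonpositive by (6). On $\{X_t=Y\}$ we have $a_t=1$. There it equals $-|g_t|^2+\nabla_Qu\cdot g_t\le\frac14|\nabla_Qu|^2$, evaluated at $Y$. ∎

*Proof of Theorem 3.* (a) Write $\gamma_t=\gamma[P_t]$. Both $D_f(\gamma_t\|Q)$ and $LW_1(P_t,\gamma_t)$ are at most $D(P_0)$. Since $f$ is superlinear, the family $(\gamma_t)$ is tight, and hence so is $(P_t)$.

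Suppose that $P_{t_n}\to P_*$ with $t_n\to\infty$. By (8), $\varepsilon_n=\int_{t_n}^{t_n+1}I(P_t)\,dt\to0$. Choose $s_n\in[t_n,t_n+1]$ with $I(P_{s_n})\le\varepsilon_n$. Then $W_1(P_{s_n},P_{t_n})\le\sqrt{\varepsilon_n}$, so $P_{s_n}\to P_*$.

Lemma 1(d) yields a triple $(\zeta,\gamma,\pi)$ of $P_*$ with $G=0$. Thus $P_*=\gamma=b(\zeta)Q$, and $\nabla_Q\zeta=0$ $Q$-a.e. on $\{\zeta>f'(0)\}$. At every other point $\zeta$ attains its minimum, so its tangential gradient vanishes wherever it exists. By Lemma 3, $P_*$ is an equilibrium.

Let $b(\zeta_1)Q$ and $b(\zeta_2)Q$ be two limit points, and put $u=\frac12\arctan(\zeta_1-\zeta_2)$. This function is bounded, belongs to $\Gamma_L$, and has $\nabla_Qu=0$. By (8) and (11), both $D(P_t)$ and $D(P_t)-\int u\,dP_t$ are nonincreasing and bounded below. Hence $\int u\,dP_t$ converges, and
$$
\int\arctan(\zeta_1-\zeta_2)\,\big(b(\zeta_1)-b(\zeta_2)\big)\,dQ=0 .
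$$
Monotonicity of $b$ forces the two limit points to coincide. If $S$ is compact, Remark 2 makes the first moments uniformly integrable, which gives convergence in $W_1$.

(b) Take $\phi=\zeta$ and the diagonal coupling. Then $\mathbf g=0$ by Lemma 3.

(c) If $\rho_Q=0$ on $S\times S$, then $Q$ is the only equilibrium.

For the converse, let $u\in\Gamma_L$ satisfy $\nabla_Qu=0$ and $\int f^*(u)\,dQ<\infty$. Define
$$
B_u(P)=D(P)-\int u\,dP+\int f^*(u)\,dQ .
$$
For a triple of $P$, with $r=b(\phi)$, formula (4) gives
$$
B_u(P)=\int\big[L|x-y|-u(x)+u(y)\big]d\pi+\int\big[f(r)+f^*(u)-ur\big]dQ .
$$
Both integrands are nonnegative, and the second vanishes only where $r=b(u)$. By (11), $B_u(P_t)$ is nonincreasing. Put $r_\infty=dP_\infty/dQ$. Fatou's lemma along a subsequence of the times $s_n$ gives
$$
\int\big[f(r_\infty)+f^*(u)-ur_\infty\big]dQ\le B_u(P_0). \tag{12}
$$

Now suppose that $\rho_Q(x_0,y_0)>0$ for some $x_0,y_0\in S$. Set
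$$
u=\max\big\{c+L\min(\rho_Q(\cdot,y_0),1),\ f'(0)\big\},
$$
with $c$ chosen so that $P_*=b(u)Q$ has mass one. The function $u$ is bounded and is not identically $f'(1)$ on $S$. So $P_*$ is an equilibrium in $\mathcal P_1$ different from $Q$.

Since $B_u(P_*)=0$, we have $B_u(P_0)\le2LW_1(P_0,P_*)$. For $r_\infty=1$, the left side of (12) is a fixed positive number. Hence $P_\infty\ne Q$ whenever $P_0$ is close enough to $P_*$. ∎

At the opposite extreme from $\rho_Q=0$, the limit can be computed directly from the source. A set is *purely unrectifiable* if it meets every Lipschitz curve in a set of zero length.

**Theorem 4 (Purely unrectifiable targets).** *For $Q\in\mathcal P_1$, the following are equivalent:*

(i) *$Q$ is concentrated on a purely unrectifiable set;*

(ii) *$\rho_Q(x,y)=|x-y|$ for all $x,y$;*

(iii) *every gradient flow converges to $\gamma[P_0]$.*

*In this case, the limit is $Q$ if and only if $P_0$ and $Q$ have a coupling under which $y$ is almost surely a nearest point of $S$ to $x$.*

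*Proof.* By (A2) in SM1, (i) means that $V=\{0\}$ $Q$-a.e. Applying Lemma 3 to linear functions shows that this is equivalent to (ii).

If $V=\{0\}$, we may use the initial discriminator $u=\phi_0$ in (12). Then $B_u(P_0)=0$, so $r_\infty=b(\phi_0)$. This is (iii).

Conversely, assume (iii). Take $P_0=b(\zeta)Q$ with $\zeta=c+\varepsilon\arctan x_i$, where $\varepsilon>0$ is small and $c$ normalizes the mass. Then $\zeta\in\Gamma_L$, $\zeta>f'(0)$ and $\gamma[P_0]=P_0$. By Theorem 3, $P_0$ is an equilibrium. Hence $\nabla_Q\zeta=0$, that is, $\Pi e_i=0$. As $i$ is arbitrary, $V=\{0\}$.

Finally, $\gamma[P_0]=Q$ means that $\phi_0=f'(1)$ on $S$. In that case $L|x-y|=\phi_0(x)-\phi_0(y')\le L|x-y'|$ for $\pi$-a.e. $(x,y)$ and all $y'\in S$. Conversely, a nearest-point coupling forms an optimal triple with $Q$ and $f'(1)+L\operatorname{dist}(\cdot,S)$. ∎

## 4. Functional inequalities and rates of convergence

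In this section we consider KL, normalized as $f(r)=r\log r-r+1$, so that $b=\exp$. We assume that $S$ lies in a compact convex set $K$ of diameter $R$, and put $\kappa=e^{LR}$. By Remark 2, flows that start in $K$ remain there. Define
$$
\mathcal E(u)=\int|\nabla_Qu|^2dQ,\qquad C_Q(\varepsilon)=\sup\Big\{\frac{\operatorname{Var}_Q(u)}{\mathcal E(u)}:\ u\in\Gamma_L,\ \operatorname{Var}_Q(u)\ge\varepsilon\Big\}.
$$
The *worst-case half-life* $H(\varepsilon)$ is the supremum of the times $t$ at which some gradient flow with $P_0(K)=1$ and $D(P_0)\ge\varepsilon$ still has $D(P_t)\ge D(P_0)/2$. Empty suprema are zero.

**Theorem 5 (Lipschitz-regularized functional inequality).** *Under these assumptions, the following hold.*

(a) *$C_Q(\varepsilon)<\infty$ for all $\varepsilon>0$ if and only if $\rho_Q=0$ on $S\times S$.*

(b) *If $P(K)=1$, $P\ne Q$, and the maximum below is finite, then*
$$
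D(P)\le\max\Big\{\frac{2R}L,\ \kappa^2C_Q\big(D(P)/\kappa\big)\Big\}\,I(P). \tag{13}
$$

(c) *For every $\varepsilon>0$,*
$$
\frac{C_Q(2\kappa\varepsilon)}{8\kappa^4}\le H(\varepsilon)\le(\log2)\max\Big\{\frac{2R}L,\ \kappa^2C_Q\Big(\frac\varepsilon{2\kappa}\Big)\Big\}.
$$

(d) *There are $C,c>0$ such that $D(P_t)\le Ce^{-ct}D(P_0)$ for all gradient flows starting in $K$ if and only if $Q$ satisfies a Poincaré inequality*
$$
\operatorname{Var}_Q(u)\le C_P\int|\nabla u|^2dQ,\qquad u\in C_c^\infty(\mathbb R^d).
$$
*One can then take $C=1$ and $1/c=\max\{2R/L,\kappa^2C_P\}$.*

*Proof.* (a) Suppose that $C_Q(\varepsilon)=\infty$. Variances on $\Gamma_L$ are bounded, so there are $u_n\in\Gamma_L$ with $u_n(0)=0$, variance at least $\varepsilon$, and $\mathcal E(u_n)\to0$. By Lemma 5(a), a subsequential limit is nonconstant on $S$ and has zero tangential gradient. Conversely, such a function makes $C_Q(\varepsilon)$ infinite for small $\varepsilon$. Now apply Lemma 3.

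(b) Let $u\in\Gamma_L$ satisfy $\int e^udQ=1$. Put $\sigma^2=\operatorname{Var}_Q(u)$ and $\ell(s)=\log\int e^{su}dQ$. For $s\in[0,1]$, the density $e^{su-\ell(s)}$ lies between $1/\kappa$ and $\kappa$ on $S$. Hence $\sigma^2/\kappa\le\ell''(s)\le\kappa\sigma^2$. Since $D_{\rm KL}(e^uQ\|Q)=\ell'(1)=\int_0^1s\ell''(s)\,ds$, we obtain
$$
\frac{\sigma^2}{2\kappa}\le D_{\rm KL}(e^uQ\|Q)\le\frac{\kappa\sigma^2}2 . \tag{14}
$$

Take a triple attaining $I(P)$. One of the two terms on the right of (4) is at least $D(P)/2$. If it is the transport term, Lemma 1(c) gives
$$
D(P)\le2LR\,\pi(x\ne y)\le\frac{2R}LI(P).
$$
Otherwise $\operatorname{Var}_Q(\phi)\ge D(P)/\kappa$ by (14). Since $\mathcal E(\phi)\le\kappa\int|\nabla_Q\phi|^2d\gamma$, Lemma 1(c) then gives
$$
D(P)\le\kappa\operatorname{Var}_Q(\phi)\le\kappa\,C_Q(D(P)/\kappa)\,\mathcal E(\phi)\le\kappa^2C_Q(D(P)/\kappa)\,I(P).
$$

(c) The upper bound follows from (8) and (13), because $C_Q$ is nonincreasing.

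For the lower bound, take $u$ as above with $\sigma^2\ge2\kappa\varepsilon$, and start a flow at $P_0=e^uQ$. Then $D_0:=D(P_0)=\int u\,dP_0=\ell'(1)\ge\varepsilon$. Lemma 4 gives
$$
\int u\,dP_t\ge D(P_t)-\beta,\qquad\beta=\frac{t\kappa\,\mathcal E(u)}4 .
$$
For $0<\theta<1$, test (1) with $(1-\theta)u-\ell(1-\theta)$. This gives $\theta D(P_t)\ge-\ell(1-\theta)-\beta$. By Taylor's formula and (14),
$$
-\ell(1-\theta)\ge\theta D_0-\tfrac12\theta^2\kappa\sigma^2\ge\theta D_0(1-\theta\kappa^2).
$$
Choosing $\theta=1/(4\kappa^2)$ yields $D(P_t)\ge\frac34D_0-\kappa^3t\,\mathcal E(u)$. By (14), this is at least $D_0/2$ for $t\le\sigma^2/(8\kappa^4\mathcal E(u))$. Take the supremum over $u$.

(d) The Poincaré inequality and Lemma 5(c) give $C_Q\le C_P$. The decay then follows from (8) and (13). Conversely, uniform exponential decay bounds $H$, and hence $C_Q$, uniformly in $\varepsilon$. Every $u\in C_c^\infty$ has a nonzero multiple in $\Gamma_L$, and $|\nabla_Qu|\le|\nabla u|$. The Poincaré inequality follows. ∎

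## 5. Learning manifolds, bottlenecks and Sierpinski carpets

**Targets on manifolds.** Let $M_1,\dots,M_m$ be compact connected $C^1$ submanifolds of any dimensions, and let $Q$ be equivalent to the sum of their volume measures. By (A2), $\nabla_Qu=0$ exactly when $u$ is constant on each $M_i$. Thus $Q$ is learned from every source if and only if $\bigcup_iM_i$ is connected. A single point of contact suffices, and no lower bound on the density is needed.

If $m=2$ and the two manifolds are at distance $\Delta>0$, the KL flow recovers the conditional distribution on each of them. The ratio of their weights can be wrong by any factor in $[e^{-L\Delta},e^{L\Delta}]$, and by no other.

**A bottleneck that stops the Fokker–Planck equation.** Let $dQ\propto|x|^kdx$ on $K=[-1,1]$, with $k>1$. For $u\in\Gamma_L$ and $0<\eta<1$, Cauchy–Schwarz gives
$$
|u(x)-u(0)|\le L\eta+C\eta^{(1-k)/2}\mathcal E(u)^{1/2},\qquad x\in K.
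$$
Taking $\eta=\sqrt\varepsilon/(2L)$ shows that $C_Q(\varepsilon)\le C'\varepsilon^{-(k-1)/2}$ for small $\varepsilon$. The functions $u_\eta=L\max(-\eta,\min(x,\eta))$ have variance of order $\eta^2$ and energy of order $\eta^{k+1}$, so this order is attained. Theorem 5(b,c) now gives, for KL flows starting in $K$,
$$
\sup D(P_t)\asymp t^{-2/(k-1)}\qquad(t\to\infty).
$$
In contrast, $u_\eta/(L\eta)\to\operatorname{sign}x$ in $L^2(Q)$, with energy tending to zero. The unregularized diffusion is therefore not ergodic. Here Lipschitz regularization restores convergence.

**Multi-scale targets.** Let $a_1,a_2,\dots$ be reciprocals of odd integers larger than one. Start from the unit square. At step $n$, divide each remaining square into $a_n^{-2}$ equal squares and delete the central one. Let $Q$ be the weak limit of the uniform distributions on the remaining sets. Its support has area $\prod_n(1-a_n^2)$. The standard carpet corresponds to $a_n=1/3$.

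**Theorem 6 (Dichotomy for Sierpinski carpets).**

(a) *If $\sum a_n^2<\infty$, every gradient flow converges to $Q$. For KL and compactly supported sources, $D(P_t)$ decays exponentially.*

(b) *If $\sum a_n^2=\infty$, every gradient flow converges to $\gamma[P_0]$. This limit differs from $Q$ whenever $P_0$ has a density.*

*Proof.* (a) Mackay, Tyson and Wildrick [18, Theorem 1.6 and Proposition 3.1] prove that $Q$ is doubling and satisfies a $(1,2)$-Poincaré inequality. On a doubling space this improves to a $(2,2)$-inequality [19, Theorem 5.1]. Taking a ball that contains $S$ gives the Poincaré inequality of Theorem 5(d). Apply Theorems 5 and 3.

(b) A column or row of level-$n$ squares has mass at most $(3/8)^n$, so axis-parallel lines are $Q$-null. A point with law $Q$ is therefore encoded by independent digits, one for each level.

The restrictions of $Q$ to the level-$n$ squares are translates of one another. By (A2), $V$ does not depend on the first $n$ digits, for any $n$. Kolmogorov's zero–one law makes $V$ almost everywhere constant. Invariance under a quarter turn leaves only $V=\{0\}$ and $V=\mathbb R^2$.

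In the second case every Lipschitz function would be differentiable $Q$-a.e. By the theorem of De Philippis and Rindler [20, Theorem 1.14], this forces $Q$ to have a density. That is impossible, because $S$ has zero area. Hence $V=\{0\}$, and Theorem 4 applies.

If $P_0$ has a density, then $P_0(S)=0$. A nearest point of $S$ to a point outside $S$ lies on the boundary of a deleted square or of the unit square. These boundaries form a $Q$-null set, so no nearest-point coupling of $P_0$ and $Q$ exists. ∎

For the standard carpet, the absence of tangent directions is known, in the language of derivations, from Weaver [21]. Theorem 6 does not conflict with the experiments in [1], which use samples from a level-four carpet and neural discriminators. The uniform measure on a finite-level carpet is learnable by Theorem 3, because that set is the closure of a connected open set. Learnability is lost in the fractal limit.

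# Supplementary Materials

## SM1. Background on tangential derivatives

A finite vector-valued measure is *normal* if its divergence is a finite measure. It is *flat* if it is a total variation limit of normal measures. By using cutoffs, the approximating measures can be taken compactly supported.

Alberti and Marchese associate a Borel field of subspaces $V(\mu,x)$ to each finite measure $\mu$ on $\mathbb R^d$. The construction commutes with isometries and has the following properties.

- **(A1)** Every Lipschitz $u$ is differentiable along $V(\mu,x)$ at $\mu$-a.e. $x$, with gradient $\nabla_\mu u(x)\in V(\mu,x)$ [10, Theorem 1.1].

- **(A2)** If $\mu'\ll\mu$, the two bundles agree $\mu'$-a.e. If $\mu$ is absolutely continuous with respect to the volume of a $C^1$ submanifold, the bundle is its tangent space. The bundle is $\{0\}$ a.e. exactly when $\mu$ is concentrated on a purely unrectifiable set [10, Section 2].

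- **(A3)** If $\tau=w\mu$ is normal, then $w\in V(\mu,\cdot)$ a.e., and $\int\nabla_\mu u\cdot d\tau=-\int u\,d(\operatorname{div}\tau)$ for every bounded Lipschitz $u$ [10, Section 5].

- **(A4)** If $w\in L^1(\mu)$ and $w\in V(\mu,\cdot)$ a.e., then $w\mu$ is flat [10, Section 6], [11, Theorem 1.2 and Proposition 2.3]. For $d=1$ this is the density of smooth functions in $L^1$.

We need three consequences. The first is the closability property of [12].

**Lemma 5.**

(a) *If $u_n\to u$ pointwise with bounded Lipschitz constants, then $\nabla_Qu_n\to\nabla_Qu$ weakly-star in $L^\infty(Q)$. Moreover, $\nabla_Qu$ depends only on $u|_S$.*

(b) *If $wQ$ is flat, then $w\in V$ $Q$-a.e.*

(c) *For bounded Lipschitz $u$, there are $u_n\in C_c^\infty$ with $u_n\to u$ and $\nabla u_n\to\nabla_Qu$ in $L^2(Q)$.*

*Proof.* (a) It suffices to test against integrable fields $w\in V$ with bounded support. After truncation, we may assume that the $u_n$ are uniformly bounded. By (A4), choose a normal $\tau$ within $\varepsilon$ of $wQ$ in total variation. Applying (A2) and (A3) with $\mu=Q+|\tau|$ gives
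$$
\Big|\int\nabla_Qu_n\cdot w\,dQ+\int u_n\,d(\operatorname{div}\tau)\Big|\le\varepsilon\operatorname{Lip}(u_n),
$$
and likewise for $u$. Let $n\to\infty$ and then $\varepsilon\to0$.

If $u=0$ on $S$, the functions $u-\max(-1/n,\min(u,1/n))$ vanish near $S$ and converge to $u$. Hence $\nabla_Qu=0$.

(b) By (A2) and (A3), the $Q$-absolutely continuous part of a normal measure is tangent to $V$. This property passes to total variation limits.

(c) Suppose that $(h,w)$ is orthogonal in $L^2(Q)$ to all pairs $(\xi,\nabla\xi)$ with $\xi\in C_c^\infty$. Then $\operatorname{div}(wQ)=hQ$. By (A3), $(h,w)$ is also orthogonal to $(u,\nabla_Qu)$. So this pair lies in the closure of the smooth pairs. ∎

## SM2. Proofs for Section 2

Put $c_0(w)=L|w|$. For $s>0$, put
$$
c_s(w)=\begin{cases}|w|^2/(2s),&|w|\le Ls,\\ L|w|-L^2s/2,&|w|>Ls.\end{cases}
$$
Each $c_s$ is $L$-Lipschitz. For $s>0$ it is $C^1$ and satisfies $\partial_sc_s=-\frac12|\nabla c_s|^2$. Given $P\in\mathcal P_1$, consider
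$$
m(s)=\min\Big\{\int c_s(z-y)\,d\sigma+D_f(\sigma_2\|Q):\ \sigma_1=P\Big\},
$$
where $\sigma_1,\sigma_2$ are the marginals of $\sigma$. Thus $m(0)=D(P)$. The next lemma is an optimality condition of entropy-transport type [22]. We include a proof.

**Lemma 6.** *For each $s\ge0$ there are a minimizer $\sigma$ and a function $\phi\in\Gamma_L$ with $\phi\ge f'(0)$ and $\sigma_2=b(\phi)Q$. For $\sigma$-a.e. $(z,y)$, the point $y$ minimizes $\phi+c_s(z-\cdot)$ over $\mathbb R^d$.*

*Proof.* The plan $P\otimes Q$ has finite cost, sublevel sets are tight, and the functional is lower semicontinuous. Hence a minimizer $\sigma$ exists. Write $\sigma_2=rQ$.

Take bounded Borel sets $U\subset\{(z,y):1/k\le r(y)\le k\}$ and $W\subset\{r\le k\}$. Perturb $\sigma$ by
$$
\varepsilon\big[(\sigma|_U)_1\otimes Q|_W-Q(W)\,\sigma|_U\big].
$$
The right derivative of the cost at $\varepsilon=0$ exists by convexity and monotone convergence, and it is nonnegative. Therefore
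$$
\int_U\!\int_W\big[c_s(z-y')+f'(r(y'))-c_s(z-y)-f'(r(y))\big]\,dQ(y')\,d\sigma(z,y)\ge0 .
$$
Since $U$, $W$ and $k$ are arbitrary, $f'(r)$ is finite $Q$-a.e. and the bracket is nonnegative $\sigma\otimes Q$-a.e.

Define $\psi(z)$ as the $Q$-essential infimum of $c_s(z-\cdot)+f'(r)$. Then $\psi(z)\ge c_s(z-y)+f'(r(y))$ $\sigma$-a.e. In particular, $\psi$ is finite and $L$-Lipschitz. Set
$$
\phi(y)=\max\Big\{f'(0),\ \sup_z\,[\psi(z)-c_s(z-y)]\Big\}.
$$
The supremum may be taken over a countable dense set, so $\phi\le f'(r)$ $Q$-a.e. Thus $\phi$ is finite and belongs to $\Gamma_L$.

For $\sigma$-a.e. $(z,y)$ we have $\phi(y)\ge\psi(z)-c_s(z-y)\ge f'(r(y))$, so equality holds throughout. Hence $\phi=f'(r)$ $Q$-a.e. on $\{r>0\}$. The same holds on $\{r=0\}$, because $\phi\ge f'(0)$. Finally, $\phi+c_s(z-\cdot)\ge\psi(z)$ everywhere, with equality at $y$. ∎

### SM2.1. Proof of Lemma 1

(a) Apply Lemma 6 with $s=0$. Comparing the minimizer $y$ with the point $z$ shows that $(\phi,\sigma_2,\sigma)$ is an optimal triple.

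For any triple, $\phi\,b(\phi)=f(b(\phi))+f^*(\phi)$, and both terms on the right are bounded below. Also $\phi(y)\le\phi(x)$ $\pi$-a.e. Hence $\phi\in L^1(\gamma)$. Integrating $\phi(x)-\phi(y)=L|x-y|$ shows that the two expressions on the right of (4) are equal. By (1), the first is at most $D(P)$ and the second is at least $D(P)$.

(b) Given two triples, put $w=\arctan(\phi_1-\phi_2)$. Then $w(x)\ge w(y)$ $\pi_1$-a.e., and $w(x)\le w(y)$ $\pi_2$-a.e. Hence $\int w\,d\gamma_1\le\int w\,dP\le\int w\,d\gamma_2$, which means
$$
\int\arctan(\phi_1-\phi_2)\,\big(b(\phi_1)-b(\phi_2)\big)\,dQ\le0 .
$$
Since $b$ is strictly increasing above $f'(0)$, we get $\phi_1=\phi_2$ $Q$-a.e. By continuity they agree on $S$.

(c) For $x\ne y$ put $e=(x-y)/|x-y|$. For $\pi$-a.e. such pair, the function $\phi(x)-L|x-\cdot|$ touches $\phi$ from below at $y$, where its gradient is $Le$. Since $\gamma\ll Q$, (A1) gives $\nabla_Q\phi(y)=L\Pi_ye$. Therefore
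$$
G=\int|\nabla_Q\phi|^2d\gamma+L^2\int_{x\ne y}|e-\Pi_ye|^2d\pi. \tag{15}
$$
This proves the second bound. The first follows from the definition of $\mathbf g$.

(d) By (4) and superlinearity, the densities $b(\phi_n)$ are uniformly integrable. The values $\phi_n(0)$ are bounded. Otherwise a subsequence of these probability densities would tend pointwise to $0$ or to $\infty$.

The Arzelà–Ascoli theorem, Vitali's theorem and tightness now give the stated convergence. Every point of $\operatorname{supp}\pi$ is a limit of points of $\operatorname{supp}\pi_n$, so the limit is a triple.

It remains to pass to the limit in (15). By Lemma 5(a), $\sqrt{b(\phi_n)}\,\nabla_Q\phi_n$ converges weakly in $L^2(Q)$ to $\sqrt{b(\phi)}\,\nabla_Q\phi$. The first term is therefore lower semicontinuous.

In the second term, multiply the integrand by $\min(1,k|x-y|)$. By Lusin's theorem, $\Pi$ agrees with a continuous field of matrices of norm at most one outside a set of arbitrarily small $\gamma$-measure. This set also has small $\gamma_n$-measure for large $n$. Hence the truncated integrals converge. Letting $k\to\infty$ completes the proof. ∎

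### SM2.2. Proof of Lemma 2

For $0<s\le\Delta t$, take $\sigma$ and $\phi$ from Lemma 6, and let $(Z,Y)\sim\sigma$. Set
$$
X=Z-s\nabla c_s(Z-Y),
$$
and let $P^s$ be its law. The point $X$ lies on the segment from $Z$ to $Y$, with $|X-Z|=\min(Ls,|Z-Y|)$. Consequently
$$
c_s(Z-Y)=c_s(Z-X)+L|X-Y|,\qquad c_s(Z-X)=\frac{|Z-X|^2}{2s}.
$$
Comparing the minimizer $Y$ with $X$ gives $\phi(X)-\phi(Y)=L|X-Y|$. So $\phi$ and the law of $(X,Y)$ form an optimal triple for $P^s$, and
$$
m(s)=D(P^s)+\frac{E|X-Z|^2}{2s}.
$$

Minimality also gives $\nabla_Q\phi(Y)=\Pi_Y\nabla c_s(Z-Y)$. On $\{X\ne Y\}$ we have $|\nabla c_s(Z-Y)|=L$. Hence
$$
I(P^s)\le E|\nabla c_s(Z-Y)|^2 .
$$

The function $m$ is $L^2/2$-Lipschitz on $[0,\Delta t]$. At $s$ it is touched from above by the cost of the fixed plan $\sigma$, viewed as a function of the parameter. So wherever $m$ is differentiable,
$$
-m'(s)=\tfrac12E|\nabla c_s(Z-Y)|^2\ge\tfrac12I(P^s).
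$$
There is therefore $s\in(0,\Delta t)$ with $\frac{\Delta t}2I(P^s)\le m(0)-m(\Delta t)$. Take $\tilde P=P^s$ and $P'=P^{\Delta t}$. ∎

## SM3. Proof of Lemma 3

By scaling, assume $L=1$. Let $\mathcal Z=\{u\in\Gamma_1:\nabla_Qu=0\ Q\text{-a.e.}\}$. This class contains the constants and is closed under adding constants and under finite maxima and minima. By Lemma 5(a), it is closed under pointwise limits. A supremum or infimum of 1-Lipschitz functions is that of a countable subfamily. Hence $\mathcal Z$ is closed under all finite-valued suprema and infima.

Let $u\in\mathcal Z$. By truncation, we may assume that $u$ is bounded. If $\operatorname{div}\tau=\delta_x-\delta_y$, then (A2) and (A3), with $\mu=Q+|\tau|$, give
$$
|u(x)-u(y)|=\Big|\int\nabla_\mu u\cdot d\tau^s\Big|\le|\tau^s|(\mathbb R^d).
$$
So $u$ satisfies (10).

For the converse, fix $x_0,y_0$. On compactly supported signed measures $\nu$ of total mass zero, define the seminorm
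$$
N(\nu)=\inf\{|\tau^s|(\mathbb R^d):\operatorname{div}\tau=\nu\}.
$$
Superposing straight segments shows that $N(\nu)\le W_1(\nu_+,\nu_-)$. By the Hahn–Banach theorem, there is a linear functional $\lambda$ with $|\lambda|\le N$ and $\lambda(\delta_{x_0}-\delta_{y_0})=\rho_Q(x_0,y_0)$.

The function $u(z)=\lambda(\delta_z-\delta_{y_0})$ is 1-Lipschitz. Approximation by finitely supported measures gives $\lambda(\nu)=\int u\,d\nu$. Thus (A3) implies
$$
\Big|\int\nabla_{Q+|\tau|}u\cdot d\tau\Big|\le|\tau^s|(\mathbb R^d)
$$
for every compactly supported normal $\tau$. By (A4), we may let $\tau$ converge in total variation to $(\nabla_Qu)Q$. The left side tends to $\int|\nabla_Qu|^2dQ$, and the right side tends to zero. Hence $u\in\mathcal Z$, and
$$
\rho_Q(x_0,y_0)=\max_{u\in\mathcal Z}\,\big(u(x_0)-u(y_0)\big).
$$
It follows that $\rho_Q(\cdot,y)\in\mathcal Z$ for every $y$. Any $\zeta$ satisfying (10) equals $\inf_y\{\zeta(y)+\rho_Q(\cdot,y)\}$, and so belongs to $\mathcal Z$. ∎
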